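# Exact algorithm with the minimum number of parameters for capacities of classical and classical-quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi's analytical algorithm computes the capacity of a classical or classical-quantum (cq-) channel when the output states form a basis and a positivity condition holds. We determine the exact cost of removing these conditions. We allow finitely many semialgebraic operations, exponentials and logarithms, and count the real parameters that must be optimized simultaneously, in one or several non-nested maximizations. To treat all channels with $n_1$ inputs and output dimension $n_2$, the minimum number is $\min\{n_1-1,\lfloor (n_2-1)/2\rfloor\}$ in the classical case and $\min\{n_1-1,\lfloor n_2/2\rfloor\}$ in the cq case. Existing reductions for cq-channels need a number quadratic in $n_2$ when $n_1$ is large. We also find the minimum for each size of a linearly independent optimal support. The results concern the number of parameters and not the running time.

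## I. Introduction

The capacity of a channel is the maximum of the mutual information over the input distributions [1], [2]. It is usually approximated by the iteration of Arimoto [3] and Blahut [4], or by its quantum versions [5].

Exact methods go back to Muroga [6], who obtained a closed formula for a classical channel with an invertible transition matrix. It is valid when the input weights that it produces are nonnegative. The reference [7] gives sufficient conditions for this, and the reference [8] studies the search for the optimal support when it fails. Hayashi [9] rederived the formula by information geometry and extended it to cq-channels with $n_2^2$ linearly independent states, again under the nonnegativity condition. He asked whether the conditions can be removed.

For a classical channel with fewer linearly independent inputs, [9] replaces the formula by a convex minimization. The reference [10] develops this reduction further and applies it to cq-channels. Let $n_*$ be $n_2$ in the classical case and $n_2^2$ in the cq case, and suppose that an optimal input uses $s$ linearly independent states. This type of reduction leaves $n_*-s$ free parameters, while direct optimization of the input leaves $s-1$. To our knowledge, $\min\{s-1,n_*-s\}$ is the best general count in the literature. For cq-channels it can be as large as $\lfloor (n_2^2-1)/2\rfloor$.

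This paper shows that, in the model of Section II, the exact count is
$$\kappa(s):=\min\Big\{s-1,\ n_*-s,\ \Big\lfloor \frac{n_2}{2}\Big\rfloor\Big\}.\tag{1}$$
The analytical algorithm of [9] is the case $s=n_*$, where $\kappa(s)=0$. The third term comes from a new algorithm that needs no condition on the channel. For example, it gives the capacity of every cq-channel with qutrit output as a maximum over one real parameter. The matching lower bound uses the method of Ax [11] and Rosenlicht [12].

Section II states the main theorem. Sections III and IV give the algorithms, and Section V proves their optimality. Section VI treats small output systems, Section VII compares the result with other work, and Section VIII concludes. The longer proofs are in the appendices.

## II. Formulation and main theorem

Let $\mathcal X=\{1,\dots,n_1\}$. Let $\mathcal A$ be the space of real diagonal $n_2\times n_2$ matrices in the classical case, and of Hermitian ones in the cq case. Thus $\dim\mathcal A=n_*$. A channel is a family $W=(W_x)_{x\in\mathcal X}$ of density matrices in $\mathcal A$. We write $H$ for the entropy and $D$ for the relative entropy, with natural logarithms, and put
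$$W_P:=\sum_xP(x)W_x,\qquad I(P,W):=H(W_P)-\sum_xP(x)H(W_x),\qquad C(W):=\max_PI(P,W).$$

A set is *semialgebraic* when it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic when its graph is. We call a function *explicit* when it is a finite composition of everywhere defined semialgebraic functions, $\exp$ and $\log$, in which $\log$ receives only positive arguments. Real constants are allowed. This class contains case distinctions, matrix inversion, eigenvalues, matrix exponentials and $I(P,W)$. In particular, it contains the analytical algorithms of [9].

A *$k$-parameter algorithm* is a fixed finite sequence of steps that starts from the entries of $W$. Given the list $z$ of numbers obtained so far, a step appends either an explicit function of $z$ or
$$\max_{t\in\mathbb R^k}\Phi(z,t),\qquad \Phi\text{ explicit}.$$
The maximum must be attained for the channels under consideration. The step may also append the maximizer when it is unique, and $0$ otherwise. Hence a step can solve any system of explicit equations and inequalities in $k$ unknowns that has a unique solution. A $0$-parameter algorithm is a closed formula.

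For $1\le s\le\min\{n_1,n_*\}$, we consider two conditions.

**(A$_s$)** Some optimal input distribution has a support $S$ of size $s$ such that the states $W_x$, $x\in S$, are linearly independent.

**(B$_s$)** We have $n_1=s$, the states are positive definite and linearly independent, and the optimal input distribution has full support.

**Lemma 1.** Every channel satisfies (A$_s$) for some $s$. If $P$ is optimal with support $S$ and $\sigma=W_P$, then
$$\operatorname{Tr}W_x\log\sigma=-H(W_x)-C(W)\qquad(x\in S),\tag{2}$$
where the logarithm is taken on the range of $\sigma$.

*Proof.* Take an optimal $P$ with minimal support $S$. Suppose $\sum_{x\in S}a_xW_x=0$ with $a\ne0$. Taking the trace gives $\sum_x a_x=0$. The function $I(P+\epsilon a,W)$ is affine in $\epsilon$ and maximal at $0$, so it is constant. Increasing $\epsilon$ until a weight vanishes contradicts minimality.

On the distributions with support $S$, the range of $W_P$ is fixed and $I$ is smooth. Stationarity says that $D(W_x\|\sigma)$ is constant on $S$. Averaging with $P$ shows that the constant is $C(W)$. ∎

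**Theorem 1.** Fix the classical or the cq case, the sizes $n_1,n_2$, and $1\le s\le\min\{n_1,n_*\}$.

(i) There is an explicit map from pairs $(W,t)$, $t\in\mathbb R^{\kappa(s)}$, to input distributions $P_{W,t}$ such that every channel satisfying (A$_s$) has
$$C(W)=\max_t I(P_{W,t},W).\tag{3}$$

(ii) For $n_1=s$, the channels satisfying (B$_s$) form a nonempty open set $\mathcal U_s$. No $k$-parameter algorithm with $k<\kappa(s)$ outputs $C(W)$ on a nonempty open subset of $\mathcal U_s$.

**Corollary 1.** The least $k$ for which a $k$-parameter algorithm outputs the capacity of every channel with $n_1$ inputs and output dimension $n_2$ is
$$\min\Big\{n_1-1,\Big\lfloor\frac{n_2-1}{2}\Big\rfloor\Big\}\quad\text{(classical)},\qquad \min\Big\{n_1-1,\Big\lfloor\frac{n_2}{2}\Big\rfloor\Big\}\quad\text{(cq)}.$$
A single maximization of the form (3) attains it.

*Proof.* The displayed number $k$ equals $\max_s\kappa(s)$, and $\kappa(k+1)=k$. Given $t\in\mathbb R^k$, apply the map of (i) for each $s$ to the first $\kappa(s)$ coordinates, and keep the distribution with the largest mutual information. Lemma 1 gives (3) for every channel. Conversely, by repeating an input, an algorithm for $n_1$ inputs yields one for $k+1$ inputs, to which (ii) applies. ∎

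Theorem 1 also shows that, for $s\ge2$, a closed formula exists on a nonempty open subset of $\mathcal U_s$ exactly when $s=n_*$. Thus the dimension conditions of [9] are necessary there.

## III. Capacity of classical channel

This section puts the two known reductions into the form (3). Both apply to cq-channels as well. We call $S\subset\mathcal X$ *independent* when its states are linearly independent. Each construction produces a finite list of input distributions. The output $P_{W,t}$ is the first one with the largest $I(P,W)$, or the uniform distribution if the list is empty. To prove (3), it is enough to find one $t$ for which the list contains an optimal distribution.

The first construction has $s-1$ parameters. For each $S$ of size $s$, we put the weights $(t_1,\dots,t_{s-1},1-\sum_l t_l)$ on $S$ and list them if they are nonnegative.

The second construction, which follows [6], [9], [10], has $n_*-s$ parameters.

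> **Algorithm 1** (input: $W$ and $t\in\mathbb R^{n_*-s}$). For every independent $S$ of size $s$:
>
> Step 1: Restrict all matrices to the range of $\sum_{x\in S}W_x$.
>
> Step 2: Solve $\operatorname{Tr}W_xY=-H(W_x)$, $x\in S$, for $Y\in\mathcal A$ supported on this range. Parameterize the solutions affinely as $Y(t)$, ignoring surplus coordinates of $t$.
>
> Step 3: If $\sum_{x\in S}P(x)W_x=e^{Y(t)}/\operatorname{Tr}e^{Y(t)}$ has a solution $P\ge0$, list it.

The solutions in Step 2 form an affine space of dimension at most $n_*-s$. For the optimal support, (2) shows that it contains $\log\sigma+C(W)\mathbf 1$. At this point, Step 3 returns the optimal distribution.

In the classical case, $\min\{s-1,n_2-s\}\le\lfloor (n_2-1)/2\rfloor$. Hence these two constructions prove Theorem 1(i) for classical channels.

## IV. Capacity of classical-quantum channel

It remains to attain the third term of (1). Apart from the known entropies $H(W_x)$, the only non-algebraic ingredients of (2) are the logarithms of the eigenvalues of $\sigma$. We first treat them as independent unknowns.

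Fix an independent $S$ and $1\le r\le n_2$, and put $h_x=H(W_x)$. Let $V_{S,r}$ be the set of $(P,\xi,\theta)\in\mathbb R^S\times\mathbb R^{r-1}\times\mathbb R^{r-1}$ that satisfy the following conditions.

**(I)** $P$ is a distribution with support $S$. The state $W_P$ has exactly $r$ distinct nonzero eigenvalues $\lambda_1>\dots>\lambda_r$, with spectral projections $E_i$, and $\xi_i=\lambda_i/\lambda_r$.

**(II)** $\theta_1>\dots>\theta_{r-1}>\theta_r:=0$.

**(III)** $h_x+\sum_i\theta_i\operatorname{Tr}W_xE_i$ is the same for all $x\in S$.

These sets form a semialgebraic family with parameters $(W,h)$. By Lemma 1, some $V_{S,r}$ contains a point $v_*=(P_*,\xi_*,\theta_*)$ with $P_*$ optimal and $\theta_*=\log\xi_*$, taken componentwise.

**Lemma 2.** If a $C^1$ curve in $V_{S,r}$ satisfies $\dot\theta_i=\dot\xi_i/\xi_i$ for all $i$ at some time, then its velocity vanishes at that time. Consequently, $\dim V_{S,r}\le r-1$. Moreover, the map $(\xi,\theta)$ is an immersion on every $C^1$ submanifold contained in $V_{S,r}$, and its fibers in $V_{S,r}$ are finite.

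*Proof.* Put $\sigma=W_P$ and $Y=\sum_i\theta_iE_i$. The range of $\sigma$ and the number of its distinct eigenvalues are fixed. Hence the multiplicities are locally constant, and $\lambda_i,E_i$ are $C^1$ along the curve. Differentiating $E_j^2=E_j$ gives $E_i\dot E_jE_i=0$ for all $i,j$. Together with the derivative of $[Y,\sigma]=0$, this gives
$$E_i\dot\sigma E_i=\dot\lambda_iE_i,\qquad E_i\dot YE_i=\dot\theta_iE_i,\qquad E_i\dot YE_j=\frac{\theta_i-\theta_j}{\lambda_i-\lambda_j}E_i\dot\sigma E_j\quad(i\ne j).\tag{4}$$
Condition (III) and $\sum_x\dot P(x)=0$ imply $\operatorname{Tr}\dot\sigma\dot Y=0$. By assumption $\dot\theta_i=\dot\lambda_i/\lambda_i-\dot\lambda_r/\lambda_r$, and we have $\sum_i\dot\lambda_i\operatorname{Tr}E_i=0$. Therefore
$$0=\sum_i\frac{\dot\lambda_i^2}{\lambda_i}\operatorname{Tr}E_i+\sum_{i\ne j}\frac{\theta_i-\theta_j}{\lambda_i-\lambda_j}\|E_i\dot\sigma E_j\|_2^2 .$$
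The coefficients are positive by (II), so $\dot\sigma=0$. Independence of $S$ gives $\dot P=0$, and also $\dot\xi=\dot\theta=0$.

Thus the $r-1$ forms $d\theta_i-d\xi_i/\xi_i$ have no common kernel on any submanifold contained in $V_{S,r}$. The remaining claims follow, because a semialgebraic set is a finite union of connected smooth manifolds. ∎

A parameter $t$ supplies two numbers, $t$ and $e^t$, so it may cut the dimension of $V_{S,r}$ by two. To guarantee this for degenerate channels too, we need several possible cuts.

Let $\mathcal N$ be the set of $\nu\in\{0,1\}^{r-1}$ with at most two nonzero entries, and put
$$\theta_\nu:=\sum_i\nu_i\theta_i,\qquad \xi^\nu:=\prod_i\xi_i^{\nu_i}.$$
Call a point of a subset of $V_{S,r}$ *regular* if, near it, the subset is a $C^2$ manifold on which every subfamily of $\{\theta_\nu,\xi^\nu\}_{\nu\in\mathcal N}$ has constant rank. Let $R_1$ be the set of regular points of $V_{S,r}$, let $R_2$ be that of $V_{S,r}\setminus R_1$, and so on. By fact (F1) of Appendix A, these sets are semialgebraic families in $(W,h)$, and each removal lowers the dimension. Hence $V_{S,r}=R_1\cup\dots\cup R_r$.

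**Lemma 3.** Let $v\in R_j$ and $k\ge\lfloor r/2\rfloor$. There are $\nu_1,\dots,\nu_k\in\mathcal N$ such that the vector $\xi$ or the vector $\theta$ is constant on the connected component of $v$ in
$$R_j\cap\{\theta_{\nu_l}=\theta_{\nu_l}(v),\ \xi^{\nu_l}=\xi^{\nu_l}(v)\text{ for }l=1,\dots,k\}.$$

Appendix B proves Lemma 3. It leads to the following algorithm.

> **Algorithm 2** (input: $W$ and $t\in\mathbb R^k$, where $k=\lfloor n_2/2\rfloor$).
>
> Step 1: Calculate $h_x=H(W_x)$ and $e^{t_1},\dots,e^{t_k}$.
>
> Step 2: For every independent $S$, all $j\le r\le n_2$ and all $\nu_1,\dots,\nu_k\in\mathcal N$, choose sample points meeting every connected component of
> $$R_j\cap\{\theta_{\nu_l}=t_l,\ \xi^{\nu_l}=e^{t_l}\text{ for }l=1,\dots,k\}.$$
> Step 3: For every sample point $(P,\xi,\theta)$, list $P$ and form the pairs $(\xi,\log\xi)$ and $(e^\theta,\theta)$.
>
> Step 4: For every such pair $(\xi',\theta')$, list all $P'$ with $(P',\xi',\theta')\in V_{S,r}$.
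>
> Step 5: Select $P_{W,t}$ from the list as in Section III.

**Theorem 2.** The output of Algorithm 2 is an explicit function of $(W,t)$, and (3) holds for every channel.

*Proof.* By (F2), Step 2 is a fixed finite collection of semialgebraic functions of $(W,h,t,e^t)$. The same holds for Step 4 as a function of $(W,h,\xi',\theta')$, since the sets there are finite by Lemma 2. Hence the output is explicit.

Apply Lemma 3 to $v_*$ and set $t_l=\theta_{\nu_l}(v_*)$. Since $\theta_*=\log\xi_*$, we have $\xi^{\nu_l}(v_*)=e^{t_l}$. So Step 2 produces a point with $\xi=\xi_*$ or $\theta=\theta_*$. In both cases Step 3 produces $(\xi_*,\theta_*)$, and Step 4 lists $P_*$. ∎

Together with Section III, this proves Theorem 1(i).

## V. Optimality of the number of parameters

The case $s=1$ of Theorem 1(ii) is trivial, so let $2\le s=n_1\le n_*$. Let $w=(w_1,\dots,w_m)$ be affine coordinates on the set of channels. For $w\in\mathcal U_s$, let $P$ be the optimal input, let $\sigma=W_P$, and let $T$ be the span of the differences $W_x-W_{x'}$. It is a point of the Grassmannian of $(s-1)$-dimensional spaces of traceless elements of $\mathcal A$.

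**Lemma 4.** The set $\mathcal U_s$ is nonempty and open, $P$ is analytic on it, and $w\mapsto(\sigma,T)$ is an open map into the product of the state space and this Grassmannian.

Appendix C proves Lemma 4. From now on we assume $\kappa:=\kappa(s)\ge1$. By Lemma 4, every nonempty open subset of $\mathcal U_s$ contains a ball $U$ on which $\sigma$ and all $W_x$ have simple spectra. Their ordered eigenvalues $\lambda_i$ and $\mu_{xj}$ are analytic on $U$.

### A. Formal differentials

Let $\mathcal O$ be the ring of real analytic functions on $U$ and $\mathbb K$ its field of fractions. Let $\delta:\mathbb K\to\Omega$ be the universal derivation over $\mathbb R$, described in (F4). It detects only algebraic relations, so
$$\omega(y):=\delta y-e^{-y}\delta(e^y)\qquad(y\in\mathcal O)$$
need not vanish. The map $\omega$ is $\mathbb Q$-linear on $\mathcal O/\mathbb R$. The next lemma is due to Ax [11], and Appendix A recalls its proof.

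**Lemma 5.** If $y_1,\dots,y_p$ are $\mathbb Q$-linearly independent in $\mathcal O/\mathbb R$, then $\delta w_1,\dots,\delta w_m,\omega(y_1),\dots,\omega(y_p)$ are $\mathbb K$-linearly independent.

For a $\mathbb Q$-subspace $\Lambda\subset\mathcal O/\mathbb R$, let $G(\Lambda)$ be the $\mathbb K$-span of the $\delta w_i$ and of $\omega(\Lambda)$. Lemma 5 gives, for $b_i\in\mathbb K$ and $y_i\in\mathcal O$,
$$\sum_ib_i\,\omega(y_i)\in G(\Lambda)\iff\sum_ib_i\otimes y_i=0\ \text{ in }\ \mathbb K\otimes_{\mathbb Q}\big((\mathcal O/\mathbb R)/\Lambda\big).\tag{5}$$

### B. Excess of a computation

We follow an algorithm one operation at a time and keep a *record* of all values as functions of $w$. At a maximization, we append a maximizer $t(w)$ and then all values met in evaluating $\Phi$ at it. By (F3), we can make all entries analytic by shrinking $U$ finitely many times. Shrinking does not change the dimensions below.

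At a given moment, let $F$ be the $\mathbb K$-span of the differentials $\delta\zeta$ of all entries $\zeta$. Let $\Lambda$ be spanned by the arguments of the exponentials and the values of the logarithms calculated so far. For $y\in\Lambda$, both $\delta y$ and $e^{-y}\delta(e^y)$ belong to $F$. Hence $G(\Lambda)\subset F$, and we call $\dim F/G(\Lambda)$ the *excess*. It is a form of the predimension of Hrushovski and Zilber; see [13].

The excess starts at $0$ and changes as follows.

- A semialgebraic operation changes neither $F$ nor $\Lambda$, by (F4).
- An exponential or a logarithm completes a pair $(y,e^y)$ of which one member was already recorded. It adds $\mathbb K\omega(y)$ to both $F$ and $G(\Lambda)$, so the excess does not increase.
- Appending a maximizer in $\mathbb R^k$ increases the excess by at most $k$.

**Lemma 6.** Suppose that the excess is $0$ before a maximization. After shrinking $U$, the maximizer can be chosen so that the excess is again $0$ once $\Phi$ has been evaluated.

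Appendix D proves Lemma 6. It follows that a $k$-parameter algorithm has a record whose excess never exceeds $k$ and ends at $0$.

### C. Excess forced by the capacity

Let $\Lambda_0$ be the span of all $\log\mu_{xj}$. Put $L:=\{\nu\in\mathbb Q^{n_2}\mid\sum_i\nu_i=0\}$. For $\nu\in L$, define
$$y_\nu:=\sum_i\nu_i\log\lambda_i,\qquad \alpha(\nu):=\delta y_\nu,\qquad \beta(\nu):=e^{-y_\nu}\delta(e^{y_\nu}).$$
Finally, put $L(\Lambda):=\{\nu\in L\mid y_\nu\in\Lambda\}$.

**Lemma 7.** Let $\Lambda\supset\Lambda_0$.

(a) If $\delta C\in G(\Lambda)$, then $L(\Lambda)=L$.

(b) $L(\Lambda_0)=0$.

(c) Suppose that $\nu_1,\dots,\nu_{\kappa-1}$ is a basis of $L(\Lambda)$ and $\nu_\kappa\in L\setminus L(\Lambda)$. Then $\beta(\nu_1),\dots,\beta(\nu_{\kappa-1})$, together with either one of $\alpha(\nu_\kappa)$ and $\beta(\nu_\kappa)$, are linearly independent modulo $G(\Lambda)$.

Appendix E proves Lemma 7.

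*Proof of Theorem 1(ii).* Suppose that a $k$-parameter algorithm outputs $C$ on $U$. We may assume that it first calculates all $\mu_{xj}$ and their logarithms. Take a record whose excess never exceeds $k$ and ends at $0$.

After these first operations, $L(\Lambda)=0$ by (b). At the end, $\delta C\in F=G(\Lambda)$, so $\dim L(\Lambda)=n_2-1\ge\kappa$ by (a). One operation raises $\dim L(\Lambda)$ by at most one. Hence some operation, which completes a pair $(y,e^y)$, raises it from $\kappa-1$ to $\kappa$.

Let $F$ and $\Lambda$ refer to the moment just before this operation. Choose a basis $\nu_1,\dots,\nu_{\kappa-1}$ of $L(\Lambda)$, and choose $\nu_\kappa\notin L(\Lambda)$ with $y_{\nu_\kappa}\in\Lambda+\mathbb Qy$. Then $F$ contains $\beta(\nu_l)$ for $l<\kappa$. It contains $\alpha(\nu_\kappa)$ if $y$ is already recorded, and $\beta(\nu_\kappa)$ if $e^y$ is. By (c), the excess is at least $\kappa$. Thus $k\ge\kappa$. ∎

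## VI. Example

### A. Qubit output

Let $b_x$ be the Bloch vector of $W_x$ and let $h_2$ be the binary entropy. Here a one-parameter formula can be written directly. Define the semialgebraic function
$$g(t):=\min\Big\{\sum_xP(x)h_x\ \Big|\ \Big\|\sum_xP(x)b_x\Big\|\le t\Big\}$$
for those $t\le1$ for which the constraint is feasible. Since $h_2((1+t)/2)$ decreases in $t$, we have
$$C(W)=\max_t\Big[h_2\Big(\frac{1+t}{2}\Big)-g(t)\Big].$$
The parameter disappears under (A$_4$), by [9]. Theorem 1(ii) shows that it cannot be removed on any nonempty open subset of $\mathcal U_2$ or $\mathcal U_3$.

### B. Qutrit output

For $n_2=3$, the sets $V_{S,r}$ have dimension at most two. For $r=3$, the nontrivial cuts of Algorithm 2 set one of the pairs $(\theta_1,\xi_1)$, $(\theta_2,\xi_2)$, $(\theta_1+\theta_2,\xi_1\xi_2)$ equal to $(t,e^t)$. The numbers of parameters are as follows.

| Support size $s$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
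|---|---|---|---|---|---|---|---|---|
| Known reductions, $\min\{s-1,9-s\}$ | 1 | 2 | 3 | 4 | 3 | 2 | 1 | 0 |
| Minimum, $\kappa(s)$ | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 0 |

## VII. Comparison

For classical channels, the upper bound combines known reductions, and our contribution is its optimality. For instance, under (B$_{n_1}$) the count $n_2-n_1$ of [9] is optimal exactly when $n_2\le2n_1-1$. For cq-channels with many inputs, the worst-case count falls from $\lfloor(n_2^2-1)/2\rfloor$ to the optimal value $\lfloor n_2/2\rfloor$.

This saving has a price. Algorithm 2 enumerates supports and uses real quantifier elimination, and its objective need not be concave or continuous in $t$. We do not claim that it is faster than iterative methods or the convex reduction of [10].

Other negative results have a different nature. The reference [14] shows that optimal inputs are not Turing computable as a function of the channel. The reference [15] excludes globally analytic formulas for almost all one-bit MIMO channels with several receive antennas, but it does not cover formulas with case distinctions. In method, the closest work we know is [16], which uses Ax's theorem to bound the size of implicit exponential systems from below.

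Theorem 1(ii) concerns open sets of channels, and special families may need fewer parameters. It also does not cover nested optimizations, integrals, or infinite series such as those of [17].

## VIII. Conclusion and future study

We have given exact capacity formulas for all classical and cq-channels with finite input alphabet and finite output dimension. Their number of parameters is minimal in the model of Section II. It remains open whether $\lfloor n_2/2\rfloor$ parameters can be attained with an objective that is cheap to evaluate. The corresponding numbers for Gallager's function and for the wire-tap capacity are also left open.

## Appendix A: Summary for real geometry and differentials

**(F1)** A set defined by a first-order formula over the ordered field $\mathbb R$ is semialgebraic. A semialgebraic set has finitely many connected components, which are semialgebraic. It is a finite union of connected smooth manifolds, and it is locally a smooth manifold on a dense open subset. A nonempty semialgebraic $R$ satisfies $\dim(\overline R\setminus R)<\dim R$ [18, Chs. 2, 9]. Regularity in Section IV is a first-order condition that holds on a dense open subset. Hence removing the regular points lowers the dimension.

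**(F2)** For a semialgebraic family of sets, there are finitely many semialgebraic maps of the parameters whose values meet every connected component of every member. To see this, choose a point in each fiber of each cell of a cylindrical decomposition [18, Ch. 2].

**(F3)** The real field with $\exp$ is o-minimal [19] and has analytic cell decomposition [20]. Thus a definable function on a ball is analytic on a smaller ball. Also, a definable family of nonempty sets has a definable selection [21, Ch. 6]. All values returned by the steps of our algorithms are definable in this structure.

**(F4)** For a field $K\supset\mathbb R$, the $K$-space $\Omega_{K/\mathbb R}$ is generated by symbols $\delta a$, subject to $\mathbb R$-linearity and the Leibniz rule. We use the following properties [12, Sec. 1].

- Elements $\delta a_i$ are linearly independent exactly when the $a_i$ are algebraically independent. Linear independence is preserved under field extension.
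- A derivation $\partial$ of $K$ over $\mathbb R$ induces the linear form $\delta a\mapsto\partial a$ and the additive map $\mathcal L_\partial(a\,\delta b)=\partial a\,\delta b+a\,\delta(\partial b)$.
- If $\gamma_l\in\mathbb R$ are $\mathbb Q$-linearly independent and $\sum_l\gamma_l\,\delta a_l/a_l=\delta b$, then every $a_l$ is algebraic over $\mathbb R$ [12, Prop. 4].

The value of a semialgebraic function at $z$ is a root of one of finitely many polynomials $p(z,\cdot)$ that is nonzero at this $z$. If the arguments and the value are analytic in $w$, one such relation holds on a set of positive measure, and hence identically. So the differential of the value lies in the span of those of the arguments.

*Proof of Lemma 5.* The linear forms induced by $\partial_i=\partial/\partial w_i$ are dual to the $\delta w_i$ and annihilate every $\omega(y)$. So it suffices to treat the $\omega(y_j)$.

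Take a shortest relation $\sum_jc_j\omega(y_j)=0$ with one coefficient equal to $1$. We have $\mathcal L_{\partial_i}\omega(y)=\delta(\partial_iy-e^{-y}\partial_ie^y)=0$. Applying $\mathcal L_{\partial_i}$ therefore gives a shorter relation unless all $\partial_ic_j$ vanish. Hence the $c_j$ are real constants.

Write $c_j=\sum_l\gamma_lm_{lj}$ with integers $m_{lj}$ and $\mathbb Q$-independent $\gamma_l$. Put $a_l=\exp\sum_jm_{lj}y_j$. Then $\sum_l\gamma_l\,\delta a_l/a_l=\delta\sum_jc_jy_j$, so every $a_l$ is constant. Independence of the $y_j$ forces all $m_{lj}=0$, a contradiction. ∎

## Appendix B: Proof of Lemma 3

**Step 1: Linear algebra.** Let $A,B$ be nonzero linear maps between real vector spaces, whose images together span a space of dimension at least two. Suppose $A\nu\wedge B\nu=0$ for all $\nu$. We show that $B=cA$ with $c\ne0$.

If both maps had rank one, a vector outside both kernels would show that their images coincide. So by symmetry we may assume $\operatorname{rank}A\ge2$. When $A\nu\ne0$, write $B\nu=c(\nu)A\nu$. If $A\nu$ and $A\nu'$ are independent, then $c(\nu)=c(\nu+\nu')=c(\nu')$. If they are dependent, compare both with a third vector. Thus $c$ is constant on a dense set, and $B=cA$.

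**Step 2: One cut.** Let $M$ be the component of $v$ obtained after some cuts, possibly none. By the constant rank theorem, $M$ is a connected semialgebraic $C^2$ manifold. Every subfamily of $\{\theta_\nu,\xi^\nu\}$ still has constant rank on $M$. Indeed, this rank is its joint rank with the cutting functions on $R_j$, minus the rank of the cutting functions.

Assume that neither $\xi$ nor $\theta$ is constant on $M$. If $\dim M=1$, cutting by $(\theta_i,\xi_i)$ with $\theta_i$ nonconstant leaves a point. If $\dim M\ge2$, we claim that some pair $(\theta_\nu,\xi^\nu)$, $\nu\in\mathcal N$, has rank two.

Suppose not. At each point of $M$, consider the maps
$$A\nu=\sum_i\nu_i\,d\theta_i,\qquad B\nu=\sum_i\nu_i\,\frac{d\xi_i}{\xi_i}$$
from $\mathbb R^{r-1}$ to the cotangent space. Both are nonzero by constancy of rank, and their images span this space by Lemma 2. The quadratic map $\nu\mapsto A\nu\wedge B\nu$ vanishes on the unit vectors and their pairwise sums, hence identically.

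Step 1 gives $d\xi_i/\xi_i=c\,d\theta_i$ for all $i$, with a nowhere vanishing $C^1$ function $c$. In particular, the $d\theta_i$ span the cotangent space. Exterior differentiation gives $dc\wedge d\theta_i=0$ for all $i$, so $dc=0$ because $\dim M\ge2$. Thus $\xi_i$ is a constant multiple of $e^{c\theta_i}$ on $M$. For a nonconstant $\theta_i$, the projection of $M$ to $(\theta_i,\xi_i)$ is then an arc of an exponential curve. Such an arc is not semialgebraic, which proves the claim.

**Step 3: Counting.** Initially $\dim M\le r-1$. As long as neither $\xi$ nor $\theta$ is constant, a cut lowers the dimension by two, or from one to zero. So at most $\lceil (r-1)/2\rceil=\lfloor r/2\rfloor$ cuts are needed. We set the remaining $\nu_l$ to $0$. ∎

## Appendix C: Proof of Lemma 4

For positive definite, linearly independent states, $I(P,W)$ has a negative definite Hessian on the simplex. Hence a distribution with full support is optimal exactly when $D(W_x\|W_P)$ is independent of $x$. The implicit function theorem shows that $\mathcal U_s$ is open and that $P$ is analytic.

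To see that $\mathcal U_s$ is nonempty, take $\sigma>0$ and affinely independent traceless $X_1,\dots,X_s\in\mathcal A$ with $\sum_xX_x=0$. Choose small $c_x>0$ so that the states $W_x=\sigma+c_xX_x$ have a common value of $D(W_x\|\sigma)$. They are affinely independent with trace one, hence linearly independent. The distribution proportional to $1/c_x$ has output $\sigma$, so it is optimal.

For openness of the map, fix $w\in\mathcal U_s$ and let $(\sigma',T')$ be close to its image $(\sigma,T)$. Choose an isomorphism $J:T\to T'$ close to the inclusion map, and put
$$W_x'=\sigma'+c_xJ(W_x-\sigma).$$
At the unperturbed point with $c_x=1$, the derivative of $D(W_x'\|\sigma')$ in $c_x$ is $D(W_x\|\sigma)+D(\sigma\|W_x)>0$. So we can choose $c_x$ close to $1$ with $D(W_x'\|\sigma')=C(W)$ for all $x$. The distribution proportional to $P(x)/c_x$ has output $\sigma'$ and is optimal. Thus $W'$ is close to $W$ and has image $(\sigma',T')$. ∎

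## Appendix D: Proof of Lemma 6

Consider all choices of a smaller ball and a maximizer on it for which the extended record $\zeta=(\zeta_i)$ is analytic. Such choices exist by (F3). Take one for which $K=\mathbb R(\zeta)$ has the least transcendence degree. The real Zariski closure $Z$ of the image of $\zeta$ is irreducible and has function field $K$. Suppose that the excess of this record is $n\ge1$.

**Step 1: Coordinates on $Z$.** Choose recorded pairs $(y_l,\eta_l)$, with $\eta_l=e^{y_l}$, such that the $y_l$ form a basis of $\Lambda$. By Lemma 5, we can choose entries $q_1,\dots,q_n$ such that the $\delta w_i$, $\omega(y_l)$ and $\delta q_j$ form a basis of $F$. Every $\delta\zeta_i$ has coefficients in $K$ in this basis, and these expansions are identities between rational $1$-forms on $Z$.

By Zariski density, we can choose $w^\circ$ such that $\zeta(w^\circ)$ is a nonsingular point of $Z$ at which all these coefficients are regular. We also require that each polynomial describing a semialgebraic operation of the record either vanishes on $Z$ or is nonzero at $\zeta(w^\circ)$. Then
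$$w,\qquad g_l:=y_l-\log\eta_l,\qquad q$$
are analytic coordinates on a box in $Z$ around $\zeta(w^\circ)$. The above coefficients are the partial derivatives in these coordinates. The point $\zeta(w)$ has coordinates $(w,0,q(w))$.

**Step 2: Every point $(w,0,q)$ is a valid evaluation of $\Phi$.** The excess was $0$ before the maximization. So the differentials of the older entries have no $\delta q_j$ components. These entries do not depend on $q$ and keep their true values at $w$.

The semialgebraic operations remain valid because the relevant signs are constant on a small box. Every recorded pair $(y,\eta)$ satisfies
$$m_0y=\sum_lm_ly_l+b,\qquad \eta^{m_0}=e^b\prod_l\eta_l^{m_l}$$
with integers $m_0>0$, $m_l$ and a constant $b$. These algebraic identities hold on $Z$, and $\eta>0$ on a small box. So $g=0$ implies $\eta=e^y$.

**Step 3: Freezing $q$.** Let $c$ be the entry that holds the value of $\Phi$. By Step 2 and maximality,
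$$c(w,0,q)\le c(w,0,q(w)).$$
Thus $\partial c/\partial q_j$ vanishes at $\zeta(w)$ for all $w$ near $w^\circ$. It is an element of $K$, so it vanishes identically, and $c$ does not depend on $q$.

Consequently, $w\mapsto(w,0,q(w^\circ))$ is another analytic record with a true maximizer. Its image lies in the proper algebraic subset $Z\cap\{q_1=q_1(w^\circ)\}$ of $Z$. It therefore has smaller transcendence degree, a contradiction. ∎

## Appendix E: Proof of Lemma 7

**Step 1: Differentiating the optimality condition.** Write $\sigma=\sum_i\lambda_iE_i$ and $u_i=\log\lambda_i$. We use the Kubo–Mori–Bogoliubov inner product on $\mathcal A$,
$$\langle X,X'\rangle:=\sum_{i,j}c_{ij}\operatorname{Tr}E_jXE_iX',\qquad c_{ii}=\frac1{\lambda_i},\quad c_{ij}=\frac{u_i-u_j}{\lambda_i-\lambda_j}\ \ (i\ne j).$$
Let $\Pi$ be the orthogonal projection onto $T$. Put $X_i=\operatorname{Tr}XE_i$. Then $\Delta X:=\sum_iX_iE_i$ is the orthogonal projection onto the span of the $E_i$. We also put
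$$\omega[X]:=\sum_iX_i\,\omega(u_i),\qquad \hat\nu:=\sum_i\nu_iE_i .$$

The identities (4) use only the Leibniz rule. So they hold for $\delta$, applied to the real and imaginary parts of matrix entries, with $Y=\log\sigma$. They give
$$\operatorname{Tr}X\,\delta(\log\sigma)=\langle X,\delta\sigma\rangle+\omega[X].$$
In this appendix, $\equiv$ denotes congruence modulo $G(0)$, the span of the $\delta w_i$. Since $\mu_{xj}$ is algebraic in $w$, we have $\delta\mu_{xj}\equiv0$. Applying $\delta$ to (2) yields
$$\delta C+\langle W_x,\delta\sigma\rangle+\omega[W_x]\equiv\sum_j\mu_{xj}\,\omega(\log\mu_{xj}).\tag{6}$$

Next, $\delta\sigma\equiv\sum_xW_x\,\delta P(x)$ and $\sum_x\delta P(x)=0$. Hence
$$\beta(\nu)=\sum_i\nu_i\frac{\delta\lambda_i}{\lambda_i}=\langle\hat\nu,\delta\sigma\rangle\equiv\langle\Pi\hat\nu,\delta\sigma\rangle.$$
Write $\Pi\hat\nu=\sum_xa_xW_x$ with $a_x\in\mathcal O$ and $\sum_xa_x=0$. Summing (6) with the weights $a_x$ gives
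$$\beta(\nu)+\omega[\Pi\hat\nu]\equiv\sum_{x,j}a_x\mu_{xj}\,\omega(\log\mu_{xj}).\tag{7}$$

**Step 2: Proof of (a).** Average (6) with $P$ and use $\langle\sigma,\delta\sigma\rangle=\sum_i\delta\lambda_i=0$. This gives $\delta C+\omega[\sigma]\in G(\Lambda_0)$. If $\delta C\in G(\Lambda)$, then (5) shows that $\sum_i\lambda_i\otimes u_i$ vanishes modulo $\Lambda$.

By Lemma 4, the vector $(\lambda_i)$ fills an open subset of the probability simplex. So the functions $\lambda_i$ are $\mathbb Q$-linearly independent. Therefore every $u_i$ lies in $\Lambda$, and $L(\Lambda)=L$.

**Step 3: Proof of (b).** Suppose $0\ne\nu\in L(\Lambda_0)$. Then $\beta(\nu)$ is a combination of the $\delta\mu_{xj}/\mu_{xj}$, so $\beta(\nu)\equiv0$. Put $X=\Pi\hat\nu$. For fixed $\sigma$, the space $T$ varies over an open set by Lemma 4. So $X$ is not identically zero, and some $a_x$ is a nonzero function. By (5) and (7),
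$$\sum_iX_i\otimes u_i=\sum_{x,j}a_x\mu_{xj}\otimes\log\mu_{xj}\quad\text{in }\mathbb K\otimes_{\mathbb Q}(\mathcal O/\mathbb R).$$

The spectra $(\mu_{xj})$ fill an open subset of a product of simplices, and $n_2\ge2$. Hence the $\log\mu_{xj}$ are linearly independent modulo constants. Applying $\mathbb Q$-linear functionals dual to them, we find that every $a_x\mu_{xj}$ is a rational combination of the $X_i$. Since $\sum_iX_i=0$, the $X_i$ span a $\mathbb Q$-space of dimension at most $n_2-1$. But for $a_x\ne0$, the $n_2$ functions $a_x\mu_{x1},\dots,a_x\mu_{xn_2}$ are $\mathbb Q$-linearly independent. This is a contradiction.

**Step 4: Proof of (c).** By (7) and $\alpha(\nu)=\omega[\hat\nu]+\beta(\nu)$, we have
$$\beta(\nu)=-\omega[\Pi\hat\nu],\qquad \alpha(\nu)=-\omega[\Pi\hat\nu-\hat\nu]\qquad\text{modulo }G(\Lambda_0).$$
The map $\nu\mapsto y_\nu$ embeds $L/L(\Lambda)$ into $(\mathcal O/\mathbb R)/\Lambda$. So by (5), a traceless $X$ satisfies $\omega[X]\in G(\Lambda)$ only if $\Delta X$ lies in the $\mathbb K$-span of $\hat\nu_1,\dots,\hat\nu_{\kappa-1}$. It therefore suffices to show, for each $\epsilon\in\{0,1\}$, that the $2\kappa-1$ matrices
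$$\hat\nu_l,\quad \Delta\Pi\hat\nu_l\quad(l<\kappa),\qquad \Delta\Pi\hat\nu_\kappa-\epsilon\hat\nu_\kappa\tag{8}$$
are linearly independent at some point of $U$.

Fix a value of $\sigma$ attained on $U$. The Gram determinant of (8) is analytic in $T$ on the connected Grassmannian, and the attained spaces $T$ form a nonempty open set. So it is enough to find one $T$ anywhere in the Grassmannian for which (8) is independent.

Let $A_1,\dots,A_\kappa$ be obtained from $\hat\nu_1,\dots,\hat\nu_\kappa$ by the Gram–Schmidt process. Replacing each $\hat\nu_l$ by $A_l$ does not change the span of (8). By (1),
$$2\kappa-1\le n_2-1,\qquad 2\kappa\le n_*-1.$$
Hence we can extend the $A_l$ to an orthonormal family of traceless matrices by adding $B_1,\dots,B_\kappa$, with $\Delta B_l=B_l$ for $l<\kappa$.

Again by (1), $0\le s-1-\kappa\le n_*-1-2\kappa$. So there is a space $T'$ of traceless matrices, of dimension $s-1-\kappa$, orthogonal to all $A_l$ and $B_l$. Put
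$$T=\operatorname{span}\{A_l+B_l\mid l\le\kappa\}\oplus T'.$$
Then $\Pi A_l=(A_l+B_l)/2$. The span of (8) thus contains $A_l$ and $B_l$ for $l<\kappa$, and also
$$\Big(\frac12-\epsilon\Big)A_\kappa+\frac12\Delta B_\kappa .$$
This last matrix has inner product $\frac12-\epsilon\ne0$ with $A_\kappa$, while the others are orthogonal to $A_\kappa$. So the span has dimension $2\kappa-1$. ∎
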